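\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\Defeat}{\textsl{Defeat}}

\title{On the equivalence of Roos's argument system and default logic:
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the argument system of Roos, a conflict is resolved by undercutting
a least preferred last rule of an argument for an inconsistency. His
main theorem says that this system has the same extensions as a
prioritized default logic. Its proof translates extensions in each
direction separately. \emph{Can one identity replace both
translations?}

The theorem first needs a correction. Roos explains in words that only
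undefeated rules can defeat a rule, and his proof uses this condition,
but his formal definition of the default logic omits it. We
(\textit{i})~restore the condition and prove the equivalence for every
defeasible theory from a single identity between operators,
(\textit{ii})~show with four rules that the equivalence is false
without the condition, and (\textit{iii})~prove that, without the
condition, one inclusion still always holds, and the other holds in a
class of theories that includes those without preferences and those
without undercutting rules.

\medskip\noindent
\emph{Key words:} argumentation, default logic, undercutting defeat,
fixed points.
\end{abstract}

\section{Introduction}

Defeasible rules can be given a meaning in two well-known ways. Default
logic (Reiter 1980) applies the rules to a set of beliefs and asks that
this set reproduce itself. An argument system first constructs all
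arguments and then decides which of them survive (Pollock 1987; Dung
1995). For several formalisms the two ways give the same conclusions
(Dung 1995; Bondarenko et al.\ 1997; Young et al.\ 2016).

Roos (2000, 2022) studies an argument system with preferences in which
every conflict is turned into an argument against one rule. Theorem~1
of his paper states that the extensions of this system are those of a
prioritized default logic.\footnote{All references to definitions and
proofs are to the revised version (Roos 2022). Its other theorems, on
specificity and on closure properties, are not considered here.} One
direction is proved by checking closure conditions and analyzing a
smallest offending sub-argument. The other direction builds an
extension one proposition at a time and uses two lemmas. Both start
from a set that is already an extension. This leads to our first
question. \emph{Do the two formalisms agree before any fixed point is
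taken?}

We will see that they do. Let $W$ send a set of rules to the
propositions that can be argued for without them, and let $R$ send a
set of propositions to the rules that it declares defeated. The
argument system looks for fixed points of $R \circ W$. One induction
shows that the operator of the default logic is $W \circ R$. The
equivalence then follows by substitution.

This concerns the default logic as Roos describes it just before his
Definition~9, where a rule can be defeated only by ``non-defeated
applicable rules''. In the definition itself, the requirement
``non-defeated'' is missing. Hence our second question. \emph{Can the
requirement be left out?} It cannot. If the definition is read to the
letter, the theorem is false, so no proof of that literal statement is
possible. We prove the theorem with the requirement restored and with
no restriction on the defeasible theory.

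Section~2 recalls the arguments and Section~3 the extensions. Section~4
states the equivalence and examines the literal definition. Section~5
reviews related work and Section~6 concludes. Appendix~A contains the
whole proof of the equivalence. Appendix~B concerns the literal
definition only and is not needed for that proof.

\section{The argument system}

The notions of this section and the next are those of Roos (2022,
Definitions 1, 3 and 5--8).

Let $L$ be a propositional language. A \emph{defeasible theory}
$\langle \Sigma, D, \succ \rangle$ consists of premises
$\Sigma \subseteq L$, a set $D$ of defeasible rules, and a strict
partial order $\succ$ on $D$, read as `is preferred to'. Neither set
has to be finite. A rule $r = \varphi \leadsto \psi$ has an antecedent
$a(r) = \varphi \in L$ and a consequent $c(r) = \psi$. Either
$c(r) \in L$, and we call $r$ \emph{ordinary}, or $c(r) = \neg s$ for a
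rule $s \in D$, and we call $r$ an \emph{undercutting rule} with
\emph{target} $s$. For a premise $\sigma$ we put $c(\sigma) = \sigma$.

The expression $\neg s$ says that $s$ may not be used. In deductions we
treat each such expression as a new atom. We write $\vdash$ and $\Th$
for classical consequence and deductive closure in the enlarged
language.\footnote{Roos leaves this convention implicit. The proof of
Theorem~\ref{main} does not depend on it: it works for any compact
consequence relation.}

An argument $A$ is a finite set of pairs $\langle C, x \rangle$, where
$x$ is a premise or a rule and $C$ supports the use of $x$. Its
\emph{last rules}, its \emph{supported propositions} and the set of
\emph{all its rules} are
\begin{gather*}
\vec{A} = \{ x \in D \mid \langle C, x \rangle \in A \}, \qquad
\hat{A} = \{ c(x) \mid \langle C, x \rangle \in A \}, \\
\tilde{A} = \vec{A} \cup
 \bigcup \{ \tilde{C} \mid \langle C, x \rangle \in A \}.
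\end{gather*}

\begin{definition}\label{argument}
$A$ is an \emph{argument for} $\psi$ if this can be established by a
finite sequence of the following steps, called a \emph{construction}.
\begin{itemize}
\item[(A1)] If $\sigma \in \Sigma$, then
$\{ \langle \emptyset, \sigma \rangle \}$ is an argument for $\sigma$.
\item[(A2)] If $A_1, \ldots, A_n$ ($n \geq 0$) are arguments for
$\varphi_1, \ldots, \varphi_n$ and
$\varphi_1, \ldots, \varphi_n \vdash \psi$, then
$A_1 \cup \cdots \cup A_n$ is an argument for $\psi$.
\item[(A3)] If $r \in D$ and $C$ is an argument for $a(r)$, then
$\{ \langle C, r \rangle \}$ is an argument for $c(r)$.
\item[(A4)] If $B$ is an argument with $\hat{B} \vdash \bot$, if
$\langle C, r \rangle \in B$ with $r \in D$, and if $r \succ d$ for no
$d \in \vec{B}$, then
$(B \setminus \{ \langle C, r \rangle \}) \cup C$ is an argument for
$\neg r$.
\end{itemize}
\end{definition}

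Step (A4) resolves conflicts. It blames a least preferred last rule for
the inconsistency, and uses the rest of $B$ as the reason for doing so.

\section{The belief set}

For a set of rules $\Omega$ and a set of propositions $S$, let
\begin{align*}
W(\Omega) &= \{ \psi \mid \text{there is an argument $A$ for $\psi$
 with } \tilde{A} \cap \Omega = \emptyset \}, \\
R(S) &= \{ r \in D \mid \neg r \in S \}.
\end{align*}
Roos's set $\Defeat(\Omega)$ consists of the rules $r$ such that
$\neg r$ has an argument using no rule of $\Omega$. In our notation,
\begin{equation}\label{RW}
\Defeat(\Omega) = R(W(\Omega)).
\end{equation}

\begin{definition}
An \emph{extension of the argument system} is a set $W(\Omega)$ with
$\Omega = \Defeat(\Omega)$. The \emph{belief set} is the intersection
of these extensions.
\end{definition}

\section{Properties}

\subsection*{Default logic}

The default logic does not mention arguments. It starts from a guess
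$S$, which tells us which rules are defeated, and closes the premises
under four conditions.

\begin{definition}\label{default}
A set of propositions $X$ is \emph{$S$-closed} if, for all $r \in D$:
\begin{itemize}
\item[(C1)] $\Sigma \subseteq X$;
\item[(C2)] $X = \Th(X)$;
\item[(C3)] if some $\Delta \subseteq D$ defeats $r$ in $X$, then
$\neg r \in X$;
\item[(C4)] if $a(r) \in X$ and $\neg r \notin S$, then $c(r) \in X$.
\end{itemize}
Here $\Delta$ \emph{defeats} $r$ in $X$ if:
\begin{itemize}
\item[(D1)] $a(r) \in X$;
\item[(D2)] $a(d) \in X$ and $c(d) \in X$ for every $d \in \Delta$;
\item[(D3)] $\Sigma \cup c(\Delta) \cup \{ c(r) \} \vdash \bot$;
\item[(D4)] $r \succ d$ for no $d \in \Delta$;
\item[(D5)] $\neg d \notin S$ for every $d \in \Delta$.
\end{itemize}
$\Gamma(S)$ is the least $S$-closed set. An \emph{extension of the
default logic} is a set $\E$ with $\E = \Gamma(\E)$.
\end{definition}

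The least set exists because the whole language is $S$-closed and
intersections of $S$-closed sets are $S$-closed. Apart from (D5), this
is Roos's Definition~9. Condition (D5) is the requirement
``non-defeated'' from his explanation of it.

\begin{theorem}\label{main}
For every defeasible theory, the argument system and the default logic
of Definition~\ref{default}, which includes \textup{(D5)}, have the
same extensions.
\end{theorem}

In particular, they have the same belief set. The proof is in
Appendix~A. It rests on the companion of (\ref{RW}), namely
$\Gamma(S) = W(R(S))$ for every $S$.

\subsection*{The literal definition}

We say that $\Delta$ \emph{weakly defeats} $r$ in $X$ if (D1)--(D4)
hold. A set is \emph{strongly $S$-closed} if it satisfies (C1)--(C4)
with weak defeat in (C3). The least such set, $\Gamma^\circ(S)$, is the
operator as Roos prints it. The next example shows that
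$\Gamma^\circ$ can have too many fixed points.

\begin{example}\label{counter}
Let $\alpha, \beta, \gamma$ be atoms, let
$\Sigma = \{ \alpha, \beta \}$, and let $D$ consist of
\[
r_1 = \alpha \leadsto \neg r_2, \quad
r_2 = \beta \leadsto \neg \gamma, \quad
r_3 = \alpha \leadsto \gamma, \quad
r_4 = \alpha \leadsto \neg \gamma,
\]
ordered by $r_1 \succ r_2 \succ r_3 \succ r_4$. Consider the consistent
sets
\[
X = \Th(\{ \alpha, \beta, \neg \gamma, \neg r_2 \}), \qquad
\E = \Th(X \cup \{ \neg r_3 \}).
\]
We have $R(\E) = \{ r_2, r_3 \}$. With $S = \E$, both sets satisfy
(C1), (C2) and (C4). Both contain the consequents of $r_1$ and $r_4$.
By (D2), (D3) and consistency, these two rules are therefore not weakly
defeated in either set.

It follows that $\E$ is strongly $\E$-closed. Moreover, every strongly
$\E$-closed set includes $X$, by (C4) for $r_1$ and $r_4$. In such a
set $\{ r_2 \}$ weakly defeats $r_3$, so the set includes $\E$. Hence
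$\Gamma^\circ(\E) = \E$.

On the other hand, a set $\Delta$ that defeats $r_3$ cannot contain
$r_2$ or $r_3$, by (D5), nor $r_4$, by (D4). This leaves
$\Delta \subseteq \{ r_1 \}$, for which (D3) fails. So $X$ is
$\E$-closed and $\neg r_3 \notin \Gamma(\E)$. By Theorem~\ref{main},
$\E$ is not an extension of the argument system.
\end{example}

In legal terms, $r_2$ is a suspended higher norm, $r_3$ is a statute,
and $r_4$ is a by-law that happens to agree with $r_2$. The literal
definition lets the by-law set the statute aside on the authority of
the suspended norm.

The example also locates the gap in the original proof. In Roos's
second lemma, an argument is assembled from the rules of $\Delta$ and
is asserted to contain no defeated rule. That assertion needs (D5), and
it fails for $\Delta = \{ r_2 \}$.

The literal statement can fail only if the theory contains three rules
related as $r_2$, $r_3$ and $r_4$ are.

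\begin{theorem}\label{literal}
Let $\langle \Sigma, D, \succ \rangle$ be any defeasible theory.
\begin{itemize}
\item[\textup{(a)}] Every extension of the argument system is a fixed
point of $\Gamma^\circ$.
\item[\textup{(b)}] The converse holds if there are no ordinary rules
$d, r, w$ such that $d$ is the target of an undercutting rule,
$r \neq d$, $r \not\succ d$ and $r \succ w$. In particular, it holds if
$\succ$ is empty or if $D$ has no undercutting rules.
\end{itemize}
\end{theorem}

The proof is in Appendix~B.

\section{Related work}

The closest work is that of Roos (2000, 2022). The two formalisms, the
statement of their equivalence and the informal version of (D5) are
his. So is the way in which we turn a defeating set into an argument.
The two halves of our Lemma~\ref{identity}, closure and minimality,
parallel the first direction of his proof. The difference is that we
establish them for an arbitrary set $S$. His second direction, with its
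stepwise construction and its two lemmas, is then no longer needed. We
also do without the sub-argument relation. We know of no other proof of
the equivalence, and of no earlier mention of the missing condition.

Describing a non-monotonic operator by the derivations that a guess
permits is an old idea. It underlies the proof schemes of Marek, Nerode
and Remmel (1990) and the treatment of default logic by Marek and
Truszczy\'nski (1993). Marek and Remmel (2009, Proposition~4.3) show
that, for a normal propositional program and any set of atoms $M$, the
Gelfond--Lifschitz operator returns the conclusions of the proof
schemes that $M$ admits. Lemma~\ref{identity} is the analogue for
Roos's system. It needs its own proof because step (A4) can extract a
permitted argument from one that is not permitted.

The passage between the fixed points of $R \circ W$ and those of
$W \circ R$ is folklore. Its version for least fixed points is known as
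the rolling rule (Aarts et al.\ 1995).

Dung (1995) and Bondarenko et al.\ (1997) relate Reiter's extensions to
stable extensions, without preferences. Young, Modgil and Rodrigues
(2016) represent Brewka's prioritized default logic in ASPIC$^+$. They
work with finitely many normal defaults, have no undercutting, and
compare whole arguments. None of the results mentioned in this section
is assumed in our proofs.

\section{Conclusion}

If only undefeated rules may defeat a rule, then Roos's argument system
and his default logic compose the same two maps, in opposite orders.
For this reason their extensions coincide in every defeasible theory.
Without that condition the default logic still has all extensions of
the argument system, but it may have others when preferences and
undercutting rules occur together.

\section*{Appendix A}
\setcounter{theorem}{0}

\begin{lemma}\label{identity}
$\Gamma(S) = W(R(S))$ for every set of propositions $S$.
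\end{lemma}

\begin{proof}
Call an argument $A$ \emph{free} if $\tilde{A} \cap R(S) = \emptyset$.
Then $V = W(R(S))$ is the set of propositions with a free argument. We
show that $V$ is the least $S$-closed set.

\medskip\noindent
\emph{$V$ is $S$-closed.} Conditions (C1), (C2) and (C4) follow from
(A1), from (A2) with compactness, and from (A3), respectively. For
(C3), let $\Delta$ defeat $r$ in $V$. By compactness, (D3) holds for
finite subsets $\Sigma_0 \subseteq \Sigma$ and
$\Delta_0 \subseteq \Delta$. By (D1) and (D2), we can choose a free
argument $C_x$ for $a(x)$, for each $x \in \Delta_0 \cup \{ r \}$. By
(A1)--(A3),
\[
B = \{ \langle \emptyset, \sigma \rangle \mid \sigma \in \Sigma_0 \}
\cup \{ \langle C_x, x \rangle \mid x \in \Delta_0 \cup \{ r \} \}
\]
is an argument with $\hat{B} \vdash \bot$. By (D4), step (A4) applies
to $\langle C_r, r \rangle$ and gives an argument for $\neg r$. Each
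rule of this argument lies in some $\tilde{C}_x$ or in $\Delta_0$, so
the argument is free by (D5). Hence $\neg r \in V$.

\medskip\noindent
\emph{Every $S$-closed set $X$ includes $V$.} We show by induction
along a construction that, whenever a step yields a free argument $A$
for $\psi$, we have $\psi \in X$. In steps (A1), (A2) and (A3), the
arguments from which $A$ is made are free as well, so the induction
hypothesis and (C1), (C2) and (C4), respectively, give $\psi \in X$.

In step (A4) we have $\psi = \neg r$ and
$A = (B \setminus \{ \langle C, r \rangle \}) \cup C$. Consider any
$\langle C', x \rangle \in B$ with $x \in D$, including
$\langle C, r \rangle$ itself. Only (A3) creates such pairs, since (A2)
and (A4) merely regroup existing ones. So $C'$ was obtained earlier as
an argument for $a(x)$. All rules of $C'$ occur in $A$, so $C'$ is free
and $a(x) \in X$ by the induction hypothesis. In particular, (D1)
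holds.

Let $\Delta$ be the set of last rules of
$B \setminus \{ \langle C, r \rangle \}$. Since
$\Delta \subseteq \tilde{A}$, we have (D5). The antecedents of these
rules are in $X$, so (C4) gives (D2). Conditions (D3) and (D4) follow
from the conditions of (A4), because
$\hat{B} \subseteq \Sigma \cup c(\Delta) \cup \{ c(r) \}$ and
$\Delta \subseteq \vec{B}$. Hence $\neg r \in X$ by (C3).
\end{proof}

\begin{theorem}
For every defeasible theory, the argument system and the default logic
of Definition~\ref{default}, which includes \textup{(D5)}, have the
same extensions.
\end{theorem}

\begin{proof}
We use (\ref{RW}) and Lemma~\ref{identity}. If $\E = W(\Omega)$ and
$\Omega = R(W(\Omega))$, then
$\Gamma(\E) = W(R(W(\Omega))) = W(\Omega) = \E$. Conversely, if
$\E = \Gamma(\E)$, put $\Omega = R(\E)$. Then $W(\Omega) = \E$ and
$\Defeat(\Omega) = R(\E) = \Omega$.
\end{proof}

\begin{remark}
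Roos mentions that one may restrict attention to subset-minimal
arguments for an inconsistency. Lemma~\ref{identity}, and with it every
result of this paper, remains true if (A4) is restricted in this way.
The second half of the proof is unchanged. In the first half, take a
minimal $B' \subseteq B$ with $\hat{B}' \vdash \bot$. If
$\langle C_r, r \rangle \in B'$, use $B'$ in place of $B$. Otherwise
$B'$ is free, and it is an argument for $\neg r$ by (A2), since an
inconsistent set classically entails everything.
\end{remark}

\section*{Appendix B}

\begin{theorem}
Let $\langle \Sigma, D, \succ \rangle$ be any defeasible theory.
\begin{itemize}
\item[\textup{(a)}] Every extension of the argument system is a fixed
point of $\Gamma^\circ$.
\item[\textup{(b)}] The converse holds if there are no ordinary rules
$d, r, w$ such that $d$ is the target of an undercutting rule,
$r \neq d$, $r \not\succ d$ and $r \succ w$. In particular, it holds if
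$\succ$ is empty or if $D$ has no undercutting rules.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, we have to compare the fixed points of $\Gamma$
and $\Gamma^\circ$. A strongly $S$-closed set is $S$-closed, so
$\Gamma(S) \subseteq \Gamma^\circ(S)$ for all $S$.

\medskip\noindent
(a) Let $\E = \Gamma(\E)$, and let $\Delta$ weakly defeat $r$ in $\E$.
Suppose that $\neg r \notin \E$. Then $c(r) \in \E$ by (C4). By (D2)
and (D3), $\E$ is inconsistent and so contains $\neg r$, a
contradiction. Hence $\E$ is strongly $\E$-closed, and
$\Gamma^\circ(\E) \subseteq \E = \Gamma(\E) \subseteq
\Gamma^\circ(\E)$.

\medskip\noindent
(b) Let $\E = \Gamma^\circ(\E)$ and $X = \Gamma(\E) \subseteq \E$. It
suffices to show that $X$ is strongly $\E$-closed, for then
$\E \subseteq X$. If $\Sigma$ is inconsistent, $X$ is the whole
language and we are done. So let $\Sigma$ be consistent.

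The elements of $N = \{ \neg s \mid s \in D \}$ are atoms outside $L$.
Therefore:
\begin{itemize}
\item[($*$)] If $T \subseteq L$ is consistent and $M \subseteq N$, then
$T \cup M$ is consistent, entails the same formulas of $L$ as $T$, and
entails no element of $N \setminus M$.
\end{itemize}
We need three facts.
\begin{enumerate}
\item \emph{$\E$ is consistent.} Otherwise $N \subseteq \E$, and (C4)
demands nothing. The consistent set $\Th(\Sigma \cup N)$ is then
strongly $\E$-closed and includes $\E$, a contradiction.

\item \emph{Let $G$ be the set of ordinary rules $g$ with $a(g) \in X$
and $\neg g \notin \E$. Then $c(G) \subseteq X$ and
$X \cap L \subseteq \Th(\Sigma \cup c(G))$.} The first inclusion is
(C4). The set $X \cap \Th(\Sigma \cup c(G) \cup N)$ is $\E$-closed,
since whatever (C3) or (C4) demands of it lies both in $X$ and in
$c(G) \cup N$. So this set equals $X$, and ($*$) gives the second
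inclusion.

\item \emph{If $c(d) \in \E$ and $\neg d \in \E$, then $d$ is the
target of an undercutting rule.} Suppose not, and let
$Y = \Th\bigl( (\E \cap (L \cup N)) \setminus \{ \neg d \} \bigr)
\subseteq \E$. Whatever (C1), (C4), or (C3) with weak defeat demands of
$Y$ is also demanded of $\E$, and so lies in $\E \cap (L \cup N)$.
Condition (C4) does not demand $\neg d$, since $d$ is not a target.
Neither does (C3), since a weak defeat of $d$ would make $\E$
inconsistent. So $Y$ is strongly $\E$-closed and includes $\E$. But
$\neg d \notin Y$ by ($*$), a contradiction.
\end{enumerate}

Now let $\Delta$ weakly defeat $r$ in $X$. The set
$\Sigma \cup c(\Delta) \subseteq \E$ is consistent by Fact~1. So (D3)
implies that $r \notin \Delta$. Together with ($*$), it also implies
that $r$ is ordinary and that we may delete all undercutting rules from
$\Delta$. If $\Delta$ then satisfies (D5), we have $\neg r \in X$.

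Otherwise, some ordinary $d \in \Delta$ has $\neg d \in \E$. By Fact~3,
$d$ is a target. Also $r \neq d$, and $r \not\succ d$ by (D4). By the
hypothesis of (b), $r$ is preferred to no ordinary rule, so $G$
satisfies (D4). It satisfies (D5) by definition. It satisfies (D2) and
(D3) by Fact~2, because $c(\Delta) \subseteq X \cap L$. Hence $G$
defeats $r$ in $X$, and again $\neg r \in X$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Aarts, C., R. Backhouse, et al.\ (Mathematics of Program
Construction Group). 1995. Fixed-point calculus. \emph{Information
Processing Letters} 53:131--136.
\item Bondarenko, A., P. M. Dung, R. A. Kowalski, and F. Toni. 1997. An
abstract, argumentation-theoretic approach to default reasoning.
\emph{Artificial Intelligence} 93:63--101.
\item Dung, P. M. 1995. On the acceptability of arguments and its
fundamental role in nonmonotonic reasoning, logic programming and
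$n$-person games. \emph{Artificial Intelligence} 77:321--357.
\item Marek, V. W., A. Nerode, and J. B. Remmel. 1990. A theory of
nonmonotonic rule systems I. \emph{Annals of Mathematics and Artificial
Intelligence} 1:241--273.
\item Marek, V. W., and J. B. Remmel. 2009. An application of
proof-theory in answer set programming. arXiv:0905.0197.
\item Marek, V. W., and M. Truszczy\'nski. 1993. \emph{Nonmonotonic
Logic: Context-Dependent Reasoning}. Springer.
\item Pollock, J. L. 1987. Defeasible reasoning. \emph{Cognitive
Science} 11:481--518.
\item Reiter, R. 1980. A logic for default reasoning. \emph{Artificial
Intelligence} 13:81--132.
\item Roos, N. 2000. On resolving conflicts between arguments.
\emph{Computational Intelligence} 16(3).
\item Roos, N. 2022. On resolving conflicts between arguments (revised
version). arXiv:2209.09838.
\item Young, A. P., S. Modgil, and O. Rodrigues. 2016. Prioritised
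default logic as argumentation with partial order default priorities.
arXiv:1609.05224.
\end{list}

\end{document}
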